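# The Optimal Sphere of Convergence of Newton's Method on Rationally Equivalent Systems from Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Villalobos, Tapia, and Zhang showed that, for nondegenerate linear programs, writing the central path equation as $xz=\mu$ enlarges the radius of convergence of Newton's method from order $\mu$ to order one. We determine how far such rewriting can go without nondegeneracy. Replace every complementarity equation by $(x_iz_i-\mu)h(x_i,z_i)=0$, where $h$ is a rational function of bounded degree whose coefficients depend semialgebraically on $\mu$. If the denominator has degree at most $q$, then the best order of the radius that can be guaranteed on all primal and dual strictly feasible linear programs is exactly $\mu^{1/(q+1)}$. For positive starting points it is exactly $\mu^{1/\max\{2,\,2q+1\}}$. Explicit systems attain these orders, and for every $h$ a linear program with five variables prevents any improvement.

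**Key words.** Newton's method; equivalent systems; sphere of convergence; degeneracy; rational functions; linear programming

## 1 Introduction

Two systems with the same solution can have very different regions of convergence for Newton's method. Villalobos, Tapia, and Zhang [14] measured this effect on the central path of a nondegenerate linear program. For the log-barrier optimality conditions, the sphere of convergence has radius of order $\mu$. For the perturbed optimality conditions, obtained by introducing $z_i=\mu/x_i$ and clearing the denominator, the radius is bounded away from zero. They gave no theory for degenerate problems, on which both radii appeared in experiments to tend to zero.

This raises the question of whether a better rewriting of the same kind restores a constant radius. We consider every system obtained by multiplying the equations $x_iz_i-\mu=0$ by a common rational function $h(x_i,z_i)$ of bounded degree. None of them gives a constant radius on all problems. The best possible order is determined by the degree $q$ allowed in the denominator:

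| Denominator degree | All starting points | Positive starting points |
|---|---|---|
| $q=0$ | $\mu$ | $\mu^{1/2}$ |
| $q\ge1$ | $\mu^{1/(q+1)}$ | $\mu^{1/(2q+1)}$ |

Each entry is attained by one explicit $h$ on every primal and dual strictly feasible problem. Conversely, for every $h$ there is a fixed five-variable problem on which the radius is at most a constant times the entry. This holds for all small $\mu$ if $h$ depends semialgebraically on $\mu$, and along a sequence $\mu\to0$ if the dependence is arbitrary.

Thus denominators, whose removal helps in [14], are needed to enlarge the worst-case sphere under degeneracy. No polynomial multiplier guarantees more than order $\mu$, whereas
$$\frac{x_iz_i-\mu}{x_i+z_i}=0$$
guarantees order $\sqrt\mu$.

The closest earlier results are those of [14] and the lower bound of S. Wright [16] for the log-barrier method in nonlinear programming. Both concern particular systems under nondegeneracy. Darvay [3] introduced the equivalent equations $\psi(x_iz_i/\mu)=\psi(1)$, which belong to our class when $\psi$ is rational. Galántai [7] proved nonexistence results on the possible forms of complementarity functions; ours concern the behavior of Newton's method instead. Reformulations involving square roots [1, 6, 9] lie outside our class. We know of no earlier bound relating the degree of a reformulation to its radius of convergence.

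Section 2 defines the systems and describes the Newton step. Section 3 constructs the optimal systems. Section 4 proves the matching upper bounds, and Section 5 discusses their scope.

## 2 A Family of Equivalent Formulations

Consider the problem
$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0,$$
with $A\in R^{m\times n}$.

**Standing Assumption.** We have $\operatorname{rank}(A)=m$ with $1\le m<n$, and some $(x,y,z)$ with $x,z>0$ satisfies $Ax=b$ and $A^Ty+z=c$.

We also use $x,z$ for scalar variables when no confusion can arise.

**Definition.** A *multiplier of denominator degree $q$* is a family $h=P/Q$, indexed by $\mu\in(0,1]$, in which $P(x,z)$ and $Q(x,z)$ are nonzero real polynomials, $Q$ has total degree at most $q$, and the degree of $P$ is bounded independently of $\mu$. It is *semialgebraic* if the coefficients are semialgebraic functions of $\mu$.

With $\varphi(x,z)=(xz-\mu)h(x,z)$, the associated system is
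$$A^Ty+z-c=0,\qquad Ax-b=0,\qquad \varphi(x_i,z_i)=0\quad(i=1,\dots,n).\tag{1}$$
The choice $h=1$ gives the perturbed optimality conditions. The choice $h=1/x$ reproduces the Newton iterates in $(x,y)$ for the log-barrier system.

### Central Path

Let $v_\mu=(x_\mu,y_\mu,z_\mu)$ be the solution of (1) with $h=1$ and $x_\mu,z_\mu>0$. It is continuous in $\mu$ and converges to a strictly complementary solution as $\mu\to0$ [8, 15]. Hence there is a partition $\mathcal B\cup\mathcal N$ of the indices such that $(x_\mu)_i$ for $i\in\mathcal B$, and $(z_\mu)_i$ for $i\in\mathcal N$, stay in a compact subset of $(0,\infty)$ for $0<\mu\le1$.

### Preliminaries

Newton's method always takes unit steps. A step is *well-defined* if every $Q(x_i,z_i)$ is nonzero and the Jacobian of (1) is nonsingular. Neither this property nor the next iterate depends on the current $y$. The following definition is adapted from [14].

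**Definition.** The radius $r(\mu)$ of the *sphere of convergence* is the supremum of all $r\ge0$ such that Newton's method on (1) is well-defined and converges to $v_\mu$ from every $v$ with $\|v-v_\mu\|_2<r$. The radius $r^+(\mu)$ of the *half-sphere of convergence* is defined in the same way, using only starting points with $x,z>0$.

We write $a\ll b$ for $a/b\to0$, and $a\asymp b$ if $a/b$ stays between two positive constants.

Each complementarity equation contributes one line to the Newton equations. At a point with $x>0$ and $h\ne0$, put
$$H=xh,\qquad u=z-\mu/x,\qquad \gamma=H_x/H,\qquad s=uH_z/H.$$
Then $\varphi=uH$, and
$$\varphi_x=H(\mu/x^2+u\gamma),\qquad \varphi_z=H(1+s).\tag{2}$$
Given $\xi>0$, define the relative errors $e,f$ by $x=\xi(1+e)$ and $z=(\mu/\xi)(1+f)$. If $\varphi_z\ne0$, the linearization of $\varphi=0$ requires the new errors to satisfy
$$f^++\beta e^+=\delta,\tag{3}$$
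where
$$\beta=\frac{\xi^2\varphi_x}{\mu\varphi_z}=\frac{1+x^2u\gamma/\mu}{(1+e)^2(1+s)},\qquad
\delta=\beta e-\frac e{1+e}+\frac{\xi us}{\mu(1+s)}.\tag{4}$$
At $(\xi,\mu/\xi)$ we have $(\beta,\delta)=(1,0)$, so (3) is the tangent to the hyperbola $xz=\mu$.

## 3 Sphere of Convergence: Lower Bounds

Let $S_j=\sum_{i=0}^jx^iz^{j-i}$. For $q\ge1$ define
$$h_q=\frac{S_{q-1}}{S_q},\qquad h_q^+=\bigl(1+\mu^{q/(2q+1)}(x+z)\bigr)h_q.$$
For $q=0$ define
$$h_0=1,\qquad h_0^+=1-\mu^{1/4}(x+z)+\mu^{1/2}(x+z)^2.$$
These multipliers are semialgebraic and have denominator degree $q$. They are positive for $x,z>0$, so $v_\mu$ is the only solution of (1) with $x,z>0$.

They are also symmetric in $x$ and $z$. In this section we therefore interchange $x_i$ and $z_i$ in (2)–(4) for $i\in\mathcal N$. For every $i$, then, $\xi_i\asymp1$ is the large coordinate of the central pair, $e_i$ is the relative error in the large coordinate, and $f_i$ is the relative error in the small one. Constants may depend on the problem and on $q$, and $\mu$ is sufficiently small.

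### 3.1 Preliminaries

We use the theorem of Dikin [5], Stewart [10], and Todd [11] that, for fixed $A$ of full row rank, the matrices
$$\Pi=A^T(AD^{-1}A^T)^{-1}AD^{-1}$$
are uniformly bounded over all positive diagonal $D$.

**Lemma 3.1.** *If $0<\beta_i\le1/\mu$ for all $i$, then the Newton step is well-defined, and*
$$\|e^+\|_\infty\le C\max_i|\delta_i|/\beta_i,\qquad \|f^+\|_\infty\le C\max_i|\delta_i|.$$

*Proof.* Let $\Delta x=x^+-x_\mu$ and $\Delta z=z^+-z_\mu$. The Newton equations take the form
$$\Delta x\in\operatorname{null}(A),\qquad\Delta z\in\operatorname{range}(A^T),\qquad \Delta z+D\Delta x=d,$$
with $D$ positive diagonal. Their unique solution is $\Delta z=\Pi d$, $\Delta x=(I-\Pi^T)D^{-1}d$.

By linearity and symmetry, it suffices to treat $\delta_{\mathcal N}=0$. For $i\in\mathcal B$ we have $D_i=\mu\beta_i/\xi_i^2$ and $d_i=\mu\delta_i/\xi_i$. Hence
$$\|\Delta x\|\le C\max_i|\delta_i|/\beta_i,\qquad\|\Delta z\|\le C\mu\max_i|\delta_i|.$$
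This gives the bounds for $i\in\mathcal B$. For $i\in\mathcal N$, use $e_i^+=\Delta z_i/\xi_i$, $f_i^+=-\beta_ie_i^+$, and $\mu\beta_j\le1$ for all $j$. □

The next lemma is the usual relative-error estimate of interior-point theory.

**Lemma 3.2.** *For each multiplier above, there is $\omega_0>0$, independent of $\mu$, such that Newton's method converges to $v_\mu$ whenever $\omega=\|(e,f)\|_\infty\le\omega_0$.*

*Proof.* For $\omega\le1/2$, the functions $H$, $1/H$ and $\nabla H$ are bounded, and $u=O(\mu\omega)$. By (4), $\beta=1+O(\omega)$ and $\delta=O(\omega^2)$. For small $\omega$, Lemma 3.1 gives $\omega^+\le C\omega^2$. The iterates in $y$ also converge, since $A^Ty=c-z$ after the first step. □

### 3.2 The Sphere and the Half-Sphere

**Theorem 3.1.** *For every $q\ge0$ and every problem satisfying the standing assumption, there is $\kappa>0$ such that, for all small $\mu$,*
$$r(\mu)\ge\kappa\mu^{1/(q+1)}\ \text{ for } h=h_q,\qquad r^+(\mu)\ge\kappa\mu^{1/\max\{2,\,2q+1\}}\ \text{ for } h=h_q^+.$$

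*Proof.* We choose $\kappa$ small first and then $\mu$ small. Implied constants do not depend on $\kappa$.

*The case $q\ge1$.* Since $xS_{q-1}=S_q-z^q$,
$$H=(1-z^q/S_q)\bigl(1+\eta(x+z)\bigr),$$
where $\eta=0$ for $h_q$ and $\eta=\mu^{q/(2q+1)}$ for $h_q^+$. Put $\tau=|z|+\mu$. For $|e|\le1/2$ and small $\tau$,
$$u=O(\tau),\qquad\gamma=\frac{\eta}{1+\eta(x+z)}+O(\tau^q),\qquad s=O(\eta\tau+\tau^q).\tag{5}$$
Let $\theta=(\eta\tau+\tau^{q+1})/\mu$. Then $u\gamma/\mu$, $s$ and $us/\mu$ are all $O(\theta)$. When $|e|+\theta$ is small, (4) shows that $\beta-1$ and $\delta$ are $O(|e|+\theta)$. By Lemmas 3.1 and 3.2, there is $\omega_1>0$ such that Newton's method converges to $v_\mu$ whenever
$$|e_i|+\theta_i\le\omega_1\quad\text{for all } i.\tag{6}$$

For $h_q$, a start within $\kappa\mu^{1/(q+1)}$ of $v_\mu$ has $e_i=o(1)$ and $\theta_i\le(2\kappa)^{q+1}$. Thus (6) holds.

For $h_q^+$, put $\rho=\mu^{1/(2q+1)}$, so that $\eta=\rho^q$ and $\eta^2\rho=\mu$. At a positive start within $\kappa\rho$ of $v_\mu$, we have $\tau\le2\kappa\rho$. By (5), $\gamma\in[\eta/2,2\eta]$, $s=o(1)$, and $us/\mu=O(\kappa\eta\tau/\mu)$. Because $z>0$, (4) gives
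$$\beta\asymp1+\eta\tau/\mu=O(1/\eta),\qquad\delta=O(\kappa\beta).$$
Lemma 3.1 yields $e^+=O(\kappa)$ and $f^+=O(\kappa/\eta)$. Therefore
$$\tau^+=O(\mu+\kappa\mu/\eta)=O(\rho^{q+1}),\qquad\theta^+=O(\eta+\kappa+\rho^{q^2}).$$
The first iterate satisfies (6), whether or not it is positive.

*The case $q=0$.* For $h_0$, Lemma 3.2 applies directly. For $h_0^+$, put $\eta=-h_x/h=-h_z/h$, so that $\eta\asymp\mu^{1/4}$. Then $\gamma=1/x-\eta$, $s=-\eta u$, and
$$1+x^2u\gamma/\mu=\eta x+(1-\eta x)xz/\mu.$$
At a positive start within $\kappa\sqrt\mu$ of $v_\mu$, both $e$ and $z$ are $O(\kappa\sqrt\mu)$. By (4),
$$\beta\asymp\mu^{1/4}+z/\mu,\qquad\delta=O(\kappa^2)+o(1),\qquad\delta/\beta=o(1).$$
By Lemma 3.1, the first iterate satisfies the hypothesis of Lemma 3.2. □

These systems retain the constant radius of [14] on primal and dual nondegenerate problems. Near the solution they are smooth, with first and second derivatives continuous up to $\mu=0$. At the solution, the limiting Jacobian is a positive row scaling of the nonsingular Jacobian for $h=1$. The standard local theory [4] therefore applies uniformly for small $\mu$.

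## 4 Sphere of Convergence: Upper Bounds

Now let $h$ be any multiplier of denominator degree $q$. We show that a large radius forces $xh$ to be almost constant near the $x$-axis and $zh$ to be almost constant near the $z$-axis. A denominator of low degree cannot meet both requirements.

### 4.1 Test Problems

For rational $\xi_0,\xi>0$ and rational $\varepsilon$, let $T(\xi_0,\xi,\varepsilon)$ be the problem with $c=0$ whose three equality constraints result from eliminating $t$ in
$$x_1+x_2=2x_3,\qquad x_3=\xi_0(1+t),\qquad x_4=\xi(1+\varepsilon t),\qquad x_5=1-(3+\varepsilon)t.$$
Relative to $(\xi_0,\xi_0,\xi_0,\xi,1)$, the errors $e$ allowed by these equations form the subspace
$$L=\operatorname{span}\{(1,-1,0,0,0),\ (1,1,1,\varepsilon,-3-\varepsilon)\}.$$
Both spanning vectors have coordinate sum zero. Hence $x_\mu=(\xi_0,\xi_0,\xi_0,\xi,1)$ and $(z_\mu)_i=\mu/(x_\mu)_i$, and the dual equations are solvable exactly when $f\in L^\perp$.

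Suppose the first three pairs start at a common point with line $(\beta_0,\delta_0)$, the fourth has line $(\beta,\delta)$, and the fifth has line $(1,0)$. If $\beta_0,\beta>0$, solving (3) with $e^+\in L$ and $f^+\in L^\perp$ shows that the first three pairs again coincide. Their common *landing point* is given by
$$e^+=t=\frac{3\delta_0+\varepsilon\delta}{3\beta_0+\varepsilon^2\beta+(3+\varepsilon)^2},\qquad f^+=\delta_0-\beta_0t.\tag{7}$$

Define the singular set
$$\Sigma=\{(x,z):Q=0\ \text{ or }\ \varphi_x\varphi_z=0\}.$$
**If the first three pairs coincide at a point of $\Sigma$, the Newton step is undefined.** Indeed, if $\varphi_x=0$, then $\Delta x=(1,-1,0,0,0)$ gives a null vector of the Jacobian. If $\varphi_z=0$, then $\Delta z=(1,1,-2,0,0)\in\operatorname{range}(A^T)$ gives one.

Let $\mathcal T$ be the countable family consisting of these problems and their duals, written in standard form in the variable $z$. Passing to the dual interchanges $x$ and $z$, which amounts to replacing $h$ by $\tilde h(x,z)=h(z,x)$.

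Define $\hat r\ge r$ and $\hat r^+\ge r^+$ by requiring only that the first two Newton steps be well-defined. Fix a sequence $\mu\to0$ and numbers $\rho$ with $\mu\ll\rho\ll1$. We study the hypotheses
$$\hat r(\mu)/\rho\to\infty\quad\text{for every problem in }\mathcal T,\tag{H}$$
$$\hat r^+(\mu)/\rho\to\infty\quad\text{for every problem in }\mathcal T.\tag{H$^+$}$$
The first implies the second. Both pass to subsequences, and from $h$ to $\tilde h$. All limits below are taken along the sequence.

**Lemma 4.1.** *Assume (H$^+$), and fix a rational $\xi>0$ and $M>0$. Eventually, $Q\ne0$ and $\varphi_x\varphi_z>0$ on the box $|x-\xi|\le M\rho$, $0<z\le M\rho$. Under (H), the same holds with $|z|\le M\rho$.*

*Proof.* The first three pairs of $T(\xi,1,0)$ may start at any common point of the box, so the box misses $\Sigma$. It is connected and contains $(\xi,\mu/\xi)$, where $\varphi_x\varphi_z=\mu h^2\ge0$. □

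The next lemma shows that $\Sigma$ must nevertheless meet a tangent to the hyperbola.

**Lemma 4.2.** *Assume (H$^+$). There are a rational $\xi_0>0$, a constant $t_0$, and a subsequence along which $\Sigma$ contains a point*
$$\bigl(\xi_0(1+t^*),\ \mu(1-t^*)/\xi_0\bigr),\qquad|t^*|\le t_0.$$
*Here $t^*$ may depend on $\mu$.*

*Proof.* Use the coordinates $(x,\zeta)$ with $\zeta=z/\mu$. The tangents are the fixed lines $\ell_\xi:\ x/\xi+\xi\zeta=2$. Call a fixed compact segment *blocked* if it meets $\Sigma$ for infinitely many terms of the sequence.

*Claim.* For every $\nu>0$, there are $\nu'>0$ and a blocked segment each of whose points lies on some $\ell_\xi$ with $\xi\in[\nu',\nu]$.

A point with $x>0$ and $\zeta\le0$ lies on $\ell_\xi$ for $\xi=x/(1+\sqrt{1-x\zeta})$. So the claim holds if $\{x\}\times[-M,0]$ is blocked for some rational $x\in(0,\nu)$ and some $M$.

Suppose no such segment is blocked. By Lemma 4.1, for each such $x$ and $M$, the segment $\{x\}\times[-M,M]$ eventually misses $\Sigma$. On it, $\varphi$ is monotone and $\varphi_x\varphi_z>0$.

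Normalize the numerator and denominator of $\varphi(x,\mu\zeta)$ to have coefficient norm one. Along a subsequence they converge to nonzero polynomials $U,V$. Write
$$\Phi=U/V=g(x)\zeta^j+O(|\zeta|^{j-1})\qquad(|\zeta|\to\infty),$$
where $g$ is a nonzero rational function. We exclude the finitely many $x$ at which a leading coefficient of $U$ or $V$ in $\zeta$ vanishes.

For the remaining rational $x\in(0,\nu)$, the function $\Phi(x,\cdot)$ is monotone off a finite set. Its values on opposite sides of $1/x$ have nonpositive product, and it is not identically zero. It is therefore nonconstant, with different limits at $\pm\infty$. Hence $j$ is odd and positive. Moreover,
$$0\le\Phi_x\Phi_\zeta=jg(x)g'(x)\zeta^{2j-1}+O(|\zeta|^{2j-2})$$
for both signs of $\zeta$. Thus $g'$ has infinitely many zeros, and $g$ is constant. Changing the sign of $\varphi$ if necessary, assume $g>0$. Then $\Phi(x,\zeta)\le0$ for these $x$ and $\zeta<1/x$.

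Fix a nonexcluded $x_0<0$. For large $\zeta_0$ we have $\Phi(x_0,\zeta_0)>0$, and we can choose a rational $x_1\in(0,1/\zeta_0)$ with $\Phi(x_1,\zeta_0)<0$, where $V\ne0$ at both points. On the segment $[x_0,1/\zeta_0]\times\{\zeta_0\}$, the function $\varphi$ is eventually positive at $x_0$ and negative at $x_1$. It vanishes at $1/\zeta_0$ if it is defined there. So the segment contains a zero of $Q$ or of $\varphi_x$, and is blocked. Its points lie on $\ell_\xi$ with
$$\xi=\frac{1+\sqrt{1-x\zeta_0}}{\zeta_0}\in\left[\frac1{\zeta_0},\ \frac{1+\sqrt{1+|x_0|\zeta_0}}{\zeta_0}\right].$$
Taking $\zeta_0$ large proves the claim.

Let $\Xi$ be the set of $\xi>0$ for which $\Sigma$ meets $\ell_\xi$ at a point with $|x/\xi-1|\le t_0$. The set $\Sigma$ is the zero set of a polynomial of bounded degree. By quantifier elimination [2], with the coefficients and $t_0$ as parameters, $\Xi$ has at most $J$ connected components, where $J$ is independent of $\mu$ and $t_0$.

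Apply the claim $J+1$ times, passing to nested subsequences, so as to obtain disjoint intervals $[\nu',\nu]$. For a sufficiently large fixed $t_0$, the set $\Xi$ meets all of them. Fix a rational number in each of the $J$ gaps between them. Some component of $\Xi$ meets two of the intervals, so it contains one of these numbers. Along a further subsequence, it is always the same number $\xi_0$. □

Whenever (H$^+$) is assumed below, we work along a subsequence on which Lemma 4.2 holds for both $h$ and $\tilde h$.

**Lemma 4.3.** *Assume (H$^+$). Let $\xi>0$ be rational, and let $(\beta,\delta)$ be the line at $(\xi,z)$, where $0<z=O(\rho)$. There is no subsequence along which $|\delta|\to\infty$ and $\beta=O(|\delta|)$.*

*Proof.* Suppose $|\delta|\to\infty$ and $\beta\le K|\delta|$. We may assume that $\delta$ and $t^*$ have fixed signs. In $T(\xi_0,\xi,\varepsilon)$, start the fourth pair at $(\xi,z)$ and all others at their central values. By (7),
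$$t=\frac{\varepsilon\delta}{3+\varepsilon^2\beta+(3+\varepsilon)^2},\qquad\liminf|t|\ge\frac1{K|\varepsilon|}.$$
Choose a rational $\varepsilon\ne0$ with $1/(K|\varepsilon|)>t_0$ and $\varepsilon\delta t^*\ge0$.

Move the fourth pair from $(\xi,\mu/\xi)$ to $(\xi,z)$. By Lemma 4.1, $t$ varies continuously from zero, so it takes the value $t^*$. The landing point is then in $\Sigma$, and the second step is undefined. This contradicts (H$^+$). □

### 4.2 The Multiplier near the Axes

We measure rational functions at a given scale, in the manner of Gauss norms and Newton polygons. For a polynomial, let $\|\cdot\|$ be the largest absolute value of a coefficient. For a quotient $R=U/V$ of bounded degree and a scale $\sigma>0$, put
$$|R|_\sigma=\frac{\|U(x,\sigma w)\|}{\|V(x,\sigma w)\|},$$
where the polynomials are taken in the variables $(x,w)$.

If $R\not\equiv0$, the normalized numerator and denominator converge along a subsequence to nonzero polynomials. We call their quotient a *profile* of $R$ at scale $\sigma$. Away from their zeros, $R(x,\sigma w)/|R|_\sigma$ converges to the profile locally uniformly, together with its derivatives.

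A point $(\xi,w)$ is *generic* if $\xi>0$ is rational, $w>0$, and none of the finitely many limit polynomials in use vanishes at $(\xi,\pm w)$. Near such a point, $|R(x,\sigma w)|\asymp|R|_\sigma$. We pass to subsequences to obtain profiles without further comment.

Write $\gamma=H_x/H$ and $\lambda=zH_z/H$ over the denominator $xPQ$, and set
$$G(\sigma)=|\gamma|_\sigma,\qquad\Lambda(\sigma)=|\lambda|_\sigma.$$
Both are $O(1)$, because $\gamma$ and $\lambda$ have finite limits at generic points of a profile of $H$. We also have
$$s=(u/z)\lambda,\qquad z\gamma_z=\lambda_x.\tag{8}$$
Let $\tilde G,\tilde\Lambda$ be the corresponding quantities for $\tilde h$.

**Lemma 4.4.** *Assume (H$^+$). Suppose $\mu\ll\sigma\le\rho$ and $\sigma(G(\sigma)+\Lambda(\sigma))\gg\mu$. Then:*

*(a) $\Lambda(\sigma)\ll G(\sigma)$;*

*(b) every profile of $\gamma$ at scale $\sigma$ is independent of $w$;*

*(c) if $(\xi,w)$ is generic and $x\to\xi$, then eventually $\varphi_x\varphi_z<0$ at $(x,-\sigma w)$.*

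*Proof.* If (a) fails, then $G=O(\Lambda)$ along a subsequence. For generic $(\xi,w)$, at the point $(\xi,\sigma w)$ we have $u\asymp\sigma$ and $|s|\asymp\Lambda=O(1)$. Also $1+s\ne0$ by Lemma 4.1. From (4) with $e=0$,
$$|\delta|\ge C^{-1}\sigma\Lambda/\mu\to\infty,\qquad\frac\beta{|\delta|}=\frac{|\mu+\xi^2u\gamma|}{|\xi us|}=O(1).$$
This contradicts Lemma 4.3.

Let $\Gamma$ be a profile of $\gamma$. Dividing the second identity in (8) by $G$ and using (a) gives $w\Gamma_w=0$, which is (b).

Finally, $s\to0$ at $(x,\pm\sigma w)$ by (a), so (2) gives
$$\frac{\varphi_x}{\varphi_z}(x,\pm\sigma w)=\sigma G\,\bigl(\pm w\Gamma(\xi)+o(1)\bigr).$$
Lemma 4.1 forces $\Gamma(\xi)>0$, and (c) follows. □

The value of $q$ enters only through the following lemma, which needs neither hypothesis.

**Lemma 4.5.** *The four quantities $G(\rho)$, $\tilde G(\rho)$, $\Lambda(\rho)/\rho^q$ and $\tilde\Lambda(\rho)/\rho^q$ cannot all tend to zero.*

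*Proof.* Suppose they do, and normalize $\|Q\|=1$. Take a small fixed box around a generic point $(\xi,w_0)$ at scale $\rho$. Put $K=H(\xi,\rho w_0)\ne0$ and $g(x)=H(x,\rho w_0)/K$. Integrating the logarithmic derivatives of $H$ over the box gives
$$g(x)=1+O(G),\qquad H(x,\rho w)/K=g(x)+O(\Lambda).$$
Since $Q(x,\rho w)=O(1)$ there,
$$xP(x,\rho w)/K-g(x)Q(x,\rho w)=O(\Lambda).$$
For fixed $x$, the left side is a polynomial of bounded degree in $w$, so each of its coefficients is $O(\Lambda)$. Write $P=\sum P_j(x)z^j$ and $Q=\sum Q_j(x)z^j$. Uniformly on an interval of $x$,
$$xP_j(x)/K-Q_j(x)=O(G+\Lambda\rho^{-j})=o(1)\qquad(j\le q).$$

Thus all coefficients of $xP-KQ$ of total degree at most $q$ are $o(|K|)$. The same argument for $\tilde h$ gives $\tilde K\ne0$ such that all coefficients of $zP-\tilde KQ$ of total degree at most $q$ are $o(|\tilde K|)$. Now use the identity
$$(Kz-\tilde Kx)\,Q=x(zP-\tilde KQ)-z(xP-KQ).$$
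The left side has degree at most $q+1$, so all of its coefficients are $o(\max\{|K|,|\tilde K|\})$. Divide by this maximum and pass to a convergent subsequence. In the limit, a nonzero linear form times a nonzero polynomial equals zero, which is impossible. □

### 4.3 The Sphere and the Half-Sphere

**Lemma 4.6.** *Under (H), $G(\rho)+\Lambda(\rho)=O(\mu/\rho)$.*

*Proof.* Otherwise Lemma 4.4(c) applies along a subsequence with $\sigma=\rho$. This contradicts the last assertion of Lemma 4.1. □

For the half-sphere, the points in Lemma 4.4(c) are not admissible starts. We reach them by a Newton step instead.

**Lemma 4.7.** *Under (H$^+$), $\rho\Lambda(\rho)^2+\rho^2G(\rho)^2=O(\mu)$.*

*Proof.* Write $G=G(\rho)$ and $\Lambda=\Lambda(\rho)$. Suppose that $\rho\Lambda^2+\rho^2G^2\gg\mu$ along a subsequence. Since $G$ and $\Lambda$ are bounded, Lemma 4.4 applies at scale $\rho$ and gives $\Lambda\ll G$. Put
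$$\rho_1=\rho(\Lambda+\rho G).$$
Then $\rho_1G\gg\mu$ and $\rho_1\ll\rho G$. Choose $\sigma$ with
$$\mu/G\ll\sigma\ll\rho_1.$$
In particular, $\mu\ll\sigma\ll\rho$.

*Step 1: $\sigma G(\sigma)\gg\mu$.* Otherwise $G(\sigma)=O(\mu/\sigma)$ along a subsequence. Then $G_1=(G\mu/\sigma)^{1/2}$ satisfies $G(\sigma)\ll G_1\ll G(\rho)$ and $\sigma G_1\gg\mu$.

For $U=\sum U_j(x)z^j$ we have $\|U(x,\tau w)\|=\max_j\|U_j\|\tau^j$. So $[\sigma,\rho]$ splits into a bounded number of intervals, on each of which fixed powers $j_1$ and $j_2$ attain the maxima for the numerator and denominator of $\gamma$. On such an interval, the continuous function $G(\tau)$ is proportional to $\tau^{j_1-j_2}$.

After the last point where it equals $G_1$, this function grows by an unbounded factor. Along a subsequence, one of the intervals therefore contains a subinterval $[\tau_1,\tau_2]$ on which $G(\tau)\ge G_1$, with $j_1>j_2$ fixed and $\tau_2/\tau_1\to\infty$.

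At the scale $\tau=\sqrt{\tau_1\tau_2}$, all other powers are negligible. The profile of $\gamma$ is then a nonzero function of $x$ times $w^{j_1-j_2}$. Since $\tau G(\tau)\ge\sigma G_1\gg\mu$, this contradicts Lemma 4.4(b).

*Step 2: choice of a starting pair.* Let $(\xi,w)$ be generic at both scales $\sigma$ and $\rho$. Consider $p=(\xi(1+e),\rho w)$ with $e=O(\rho)$. By (4), the line at $p$ has $\beta\asymp\rho G/\mu\to\infty$. The last term of $\delta$ has magnitude of order $\rho\Lambda/\mu$, or is zero if $\Lambda=0$.

Along a subsequence, either $\Lambda\gg\rho G$ or $\Lambda=O(\rho G)$. Take $e=0$ in the first case, and $e=M\rho$ with a large fixed $M$ in the second. In both cases,
$$|\delta|\asymp\rho_1/\mu,\qquad\delta/\beta\to0.$$
We may assume that $\delta$ has a fixed sign.

*Step 3: reaching $\Sigma$.* Take $\varepsilon=-1$ if $\delta<0$, and $\varepsilon=1/2$ if $\delta>0$. In $T(\xi,\xi,\varepsilon)$, start the first three pairs at $p$ and the fifth at its central value. Move the fourth along the segment from its central value to $p$.

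By (7), the landing point initially has $f^+=O(\delta/\beta)=o(1)$. At the end it has
$$f^+=\delta\left(1-\frac{3+\varepsilon}{3+\varepsilon^2}+o(1)\right).$$
This is asymptotic to $\delta/2$ for $\varepsilon=-1$, and to $-\delta/13$ for $\varepsilon=1/2$. Thus $z^+$ passes from a positive value to a negative value of order $\rho_1\gg\sigma$.

Some intermediate start therefore gives $z^+=-\sigma w$. For that start, $f^+=o(|\delta|)$, so $t=(\delta-f^+)/\beta\to0$ and $x^+\to\xi$. By Step 1 and Lemma 4.4(c), $\varphi_x\varphi_z<0$ at the landing point.

Now move this start along a segment to $v_\mu$. All starts on the segment are positive and within $O(\rho)$ of $v_\mu$. By Lemma 4.1 and (7), the landing point moves continuously to $(\xi,\mu/\xi)$, where $\varphi_x\varphi_z>0$. It must meet $\Sigma$, which contradicts (H$^+$). □

**Theorem 4.1.** *Let $h$ be any multiplier of denominator degree $q$. For every sequence $\mu\to0$, there is a problem in $\mathcal T$ for which*
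$$\liminf\frac{r(\mu)}{\mu^{1/(q+1)}}<\infty,$$
*and there is a problem in $\mathcal T$ for which*
$$\liminf\frac{r^+(\mu)}{\mu^{1/\max\{2,\,2q+1\}}}<\infty.$$
*If $h$ is semialgebraic, the problems can be chosen so that the respective ratios are bounded for all small $\mu$.*

*Proof.* Let $k=q+1$, and suppose that $\hat r(\mu)/\mu^{1/k}\to\infty$ for every problem in $\mathcal T$. Since $\mathcal T$ is countable, a diagonal choice gives $\rho$ with $\mu^{1/k}\ll\rho\ll1$ for which (H) holds. By Lemma 4.6,
$$G(\rho)+\Lambda(\rho)=O(\mu/\rho)=o(\rho^q).$$
The same holds for $\tilde h$, contradicting Lemma 4.5.

Now let $k=\max\{2,2q+1\}$, and suppose that $\hat r^+(\mu)/\mu^{1/k}\to\infty$ for every problem in $\mathcal T$. We obtain $\rho$ with $\mu^{1/k}\ll\rho\ll1$ for which (H$^+$) holds. By Lemma 4.7,
$$G(\rho)=O(\sqrt\mu/\rho)=o(1),\qquad\Lambda(\rho)=O(\sqrt{\mu/\rho})=o(\rho^q).$$
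The same holds for $\tilde h$, again contradicting Lemma 4.5.

In each case we have a problem and a constant $C$ with the following property. For infinitely many $\mu$ in the sequence, some admissible start within $C\mu^{1/k}$ of $v_\mu$ makes one of the first two steps undefined. If $h$ is semialgebraic, the set of all $\mu$ with this property is semialgebraic [2]. It accumulates at zero, so it contains an interval $(0,\mu_0)$. □

Theorems 3.1 and 4.1 together establish the table in the introduction. The zero objective in the test problems is inessential. Newton's method decouples on a direct sum, so the upper bounds persist when any problem satisfying the standing assumption is appended.

For comparison, [14] obtains its upper bound for the log-barrier system from a nearby point at which the equations are undefined. For $h_q$ with $q\ge1$, the equations are smooth in a ball of fixed radius about $v_\mu$. This is why our argument must follow the iteration to its second step. We also note that dividing a complementarity product by a function of $|x|+|z|$, as $h_1$ does in the positive quadrant, appears in Ulbrich's affine-scaling complementarity function [12, 13].

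## 5 Conclusion

We determined the optimal worst-case orders of the sphere and half-sphere of convergence among componentwise rational reformulations of bounded degree. The constant radius found in [14] cannot be extended to all degenerate problems by any such reformulation, even for positive starting points. The exponent of $\mu$ can nevertheless be made arbitrarily small. Its optimal value is $1/(q+1)$ for the sphere and $1/\max\{2,2q+1\}$ for the half-sphere, and no fixed increase in the degree of the numerator improves it.

The results concern unit steps, and the unfavorable problem may depend on the multiplier. As in [14], the radius requires convergence from every admissible point of a ball. We do not claim that the failing starts have positive measure. We also leave open whether the same exponents govern rational systems that couple different complementary pairs or use further auxiliary variables.
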